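# Slowest Residual Rates and Admissible Inertia for a Derivative-Free Projection Method With Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the inertial derivative-free projection method of Abubakar, Kumam and Ibrahim for Lipschitz monotone equations that have a solution in a closed convex subset of $\mathbf R^n$, $n\ge2$. Suppose that the inertial parameters $\theta_k\in[0,1)$ are eventually at most $1/6$. We prove that a positive nonincreasing sequence $\{a_k\}$ is a lower bound for the residuals on some problem if and only if $\sum a_k/\sqrt k<\infty$. We also determine the reach of the hypothesis $\sum\theta_k\|y_k-y_{k-1}\|<\infty$ under which the method was introduced. A nonincreasing sequence in $(0,1)$, chosen in advance, satisfies it on every problem if and only if $\theta_k=O(k^{-1/2})$. Both lower bounds come from planar examples. The matching upper bound rests on an extension of the finite-length theorem for self-contracted curves to sequences of sets.

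**INDEX TERMS** Monotone equations, inertial algorithm, projection method, lower bound, self-contracted curve.

## I. INTRODUCTION

Let $\mathbf E\subset\mathbf R^n$ be closed and convex, and let $T:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous. We are concerned with the equation

$$T(y)=0,\qquad y\in\mathbf E. \tag{1}$$

Many derivative-free methods for (1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2]. Abubakar, Kumam and Ibrahim [1] took one such method, due to Sun and Liu [3], and started each iteration from the inertial point

$$v_k=y_k+\theta_k(y_k-y_{k-1}).$$

Their convergence theorem assumes that $\sum\theta_k\|y_k-y_{k-1}\|<\infty$, and it gives no rate. Their algorithm selects $\{\theta_k\}$ before the iterates are known, and their experiments use summable sequences such as $1/(2k+5)^2$. Two questions arise. Which sequences chosen in advance guarantee the hypothesis? How slowly can the residual $\|T(v_k)\|$ decay on a fixed problem?

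The usual Fejér argument, adapted to small inertia as in Alvarez and Attouch [4], makes the residuals and steps square summable. This gives a best residual of order $o(k^{-1/2})$ and allows square summable $\{\theta_k\}$. Complexity upper bounds for a related inertial method appear in [5]. For proximal and splitting methods, rotations show that the exponent $1/2$ is optimal, using either an infinite-dimensional space [6] or an operator that depends on the number of iterations [7].

The closest earlier work is that of Siegel and Wojtowytsch [8]. They characterized the decay of convex gradient flows in finite dimension and showed that it is more restricted than in Hilbert space. Their argument uses the finite length of the trajectory, which follows from self-contractedness [9]–[11]. Many convex minimization algorithms share that property [12]. The argument is unavailable for (1), because the iterates can have infinite length even in the plane, as Problem 2 below shows.

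We answer both questions for every $n\ge2$ and all line search parameters, assuming that (1) has a solution.

1. Let $\theta_k\in[0,1)$ be eventually at most $1/6$. A positive nonincreasing sequence $\{a_k\}$ satisfies $\|T(v_k)\|\ge a_k$ for all $k\ge1$ on some problem exactly when $\sum a_k/\sqrt k<\infty$ (Theorem 4.2).
2. A nonincreasing sequence $\{\theta_k\}\subset(0,1)$ satisfies the hypothesis of [1] on every problem exactly when $\theta_k=O(k^{-1/2})$ (Theorem 4.3).

For example, the residuals can stay above $k^{-1/2}\log^{-p}(k+1)$ if and only if $p>1$. Square summability excludes only $p\le1/2$. To our knowledge, the first result is new even without inertia.

Section II recalls the algorithm and proves a geometric lemma. Section III proves the upper bound, Section IV gives the matching examples, and Section V concludes.

**Notation.** The norm is Euclidean unless another is specified. For sets, $\operatorname{dist}(A,B)=\inf\{\|a-b\|:a\in A,\ b\in B\}$. The letters $c,C$ denote positive constants that depend only on the Lipschitz constant $L$ and the parameters $\zeta,\rho,\sigma$ below.

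## II. ALGORITHM AND PRELIMINARIES

The assumptions of [1] are as follows.

*Assumption 1:* The set $\mathbf E$ is closed and convex, $T$ is monotone and $L$-Lipschitz on $\mathbf R^n$, and (1) has a solution.

*Assumption 2:* $\theta_k\in(0,1)$ and $\sum_{k\ge1}\theta_k\|y_k-y_{k-1}\|<\infty$.

We use Assumption 1 throughout. Assumption 2 will be a conclusion, and we also allow $\theta_k=0$.

*Algorithm 2.1 (IDFPI [1], with zero tolerance):*

**(S.0)** Fix $\zeta,\sigma>0$, $\rho\in(0,1)$, a sequence $\{\theta_k\}\subset[0,1)$ and points $y_{-1},y_0\in\mathbf E$. Repeat the following steps for $k=0,1,\dots$.

**(S.1)** Put $v_k=y_k+\theta_k(y_k-y_{k-1})$. Stop if $T(v_k)=0$.

**(S.2)** Put $d_0=-T(v_0)$ and, for $k>0$,

$$d_k=-\Big(1+\beta_k\frac{\langle T(v_k),d_{k-1}\rangle}{\|T(v_k)\|^2}\Big)T(v_k)+\beta_kd_{k-1},\qquad \beta_k=0.01\frac{\|T(v_k)\|}{\|d_{k-1}\|}.$$

**(S.3)** Put $x_k=v_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\zeta,\zeta\rho,\zeta\rho^2,\dots\}$ with

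$$-\langle T(v_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2.$$

**(S.4)** Put

$$y_{k+1}=P_{\mathbf E}[v_k-\gamma_kT(x_k)],\qquad \gamma_k=\frac{\langle T(x_k),v_k-x_k\rangle}{\|T(x_k)\|^2}.$$

The line search forces $T(x_k)\neq0$, so the second stopping test of [1] is not needed. If a run stops, the sum in Assumption 2 is finite. Our upper bounds therefore concern runs that do not stop. Write

$$r_k=\|T(v_k)\|,\qquad g_k=T(x_k),\qquad \Delta_k=y_k-y_{k-1}.$$

*Remark 2.2:* The vector $d_k+T(v_k)$ is orthogonal to $T(v_k)$ and has norm at most $0.01r_k$. Hence $\langle T(v_k),d_k\rangle=-r_k^2$ and $r_k\le\|d_k\|\le1.01r_k$. By Lipschitz continuity, every positive $\alpha\le1/(2L+2\sigma)$ passes the test in (S.3), so $c\le\alpha_k\le\zeta$. Moreover,

$$\sigma\|v_k-x_k\|^2\le\langle g_k,v_k-x_k\rangle,\qquad \|g_k\|\le r_k+L\|v_k-x_k\|.$$

It follows that

$$cr_k\le\|v_k-x_k\|\le2\zeta r_k,\qquad cr_k\le\|g_k\|\le Cr_k,\qquad c\le\gamma_k\le1/\sigma. \tag{2}$$

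Define $\nu_k$ by

$$\gamma_k(g_k+\nu_k)=v_k-y_{k+1}=\theta_k\Delta_k-\Delta_{k+1}. \tag{3}$$

By (S.4), $\nu_k$ lies in the normal cone of $\mathbf E$ at $y_{k+1}$.

When $\theta_k\le\bar\theta<1$, we absorb the inertia using weights of the kind employed by Attouch and Cabot [13]. Put

$$\tau_k=\theta_k+\theta_k\theta_{k+1}+\cdots\le\frac{\bar\theta}{1-\bar\theta},\qquad u_k=y_k+\tau_k\Delta_k,\qquad \lambda_k=(1+\tau_{k+1})\gamma_k.$$

Since $\tau_k=\theta_k(1+\tau_{k+1})$, we have

$$u_k=v_k+\tau_{k+1}\theta_k\Delta_k,\qquad u_{k+1}=u_k-\lambda_k(g_k+\nu_k). \tag{4}$$

For singletons and zero errors, the next lemma is the discrete form of the theorem of Stepanov and Teplitskaya [11]. Its proof, an induction on separated directions, is inspired by the metric arguments in [14], [15].

*Lemma 2.3:* Let $Z_0,\dots,Z_N$ be nonempty compact subsets of a finite-dimensional normed space. Suppose that $\varepsilon_j\ge0$ and

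$$\operatorname{dist}(z',Z_l)\le\operatorname{dist}(z,Z_l)+\varepsilon_j\qquad(z\in Z_j,\ z'\in Z_{j+1},\ j+2\le l\le N).$$

Then, with $K$ depending only on the dimension,

$$\sum_{j<N}\operatorname{dist}(Z_j,Z_{j+1})\le K\Big(\operatorname{diam}\bigcup_jZ_j+\sum_{j<N}\varepsilon_j\Big).$$

*Proof:* Add a coordinate $h$, use the norm $\|z\|+|h|$, and place $Z_j$ at height $\varepsilon_0+\dots+\varepsilon_{j-1}$. This reduces the lemma to the case $\varepsilon_j=0$. Let $n'$ be the resulting dimension.

Choose $z_i\in Z_i$. For $0\le l\le N$, put $f(i,l)=\operatorname{dist}(z_i,Z_l)$ if $i<l$, and $f(i,l)=0$ for all $i\ge l$. The hypothesis gives three facts.

- (a) $f(i,l)$ is nonincreasing in $i$.
- (b) $\operatorname{dist}(z,Z_l)\ge f(j+1,l)$ for $z\in Z_j$.
- (c) $f(i,l)\le f(i,j+1)+f(j,l)$ for $i\le j<l$.

For (c), pass through a point of $Z_{j+1}$ nearest to $z_i$.

Whenever $f(i,l)>0$, fix a unit vector $\mathbf e(i,l)$ such that $z_i+f(i,l)\mathbf e(i,l)\in Z_l$. For a nonempty integer interval $I=[i,m]\subset[0,N-1]$, put

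$$\Lambda(I)=\sum_{j\in I}f(j,j+1),\qquad D(I)=D[i,m]=\max_{l\le m+1}f(i,l).$$

By (a), $D$ is monotone under inclusion.

Call indices $l_1,\dots,l_k$ a *frame of order $k$* for $I$ if, for every $j\in I$,

$$f(j,l_a)>\tfrac34D(I)\quad\text{for all }a,\qquad \|\mathbf e(j,l_a)-\mathbf e(j,l_b)\|\ge\tfrac13\quad\text{for }a\ne b.$$

A volume comparison gives $k\le7^{n'}$. We prove by downward induction that $\Lambda(I)\le K_kD(I)$ whenever $I$ has a frame of order $k$. For $k>7^{n'}$ this is vacuous, and we take $K_k=0$. The case $k=0$ proves the lemma.

Let $I=[i_0,i_1]$ have a frame of order $k$, and put $H(j)=\sum_af(j,l_a)$. This function is nonincreasing. Each $l_a$ exceeds $i_1$, so (c) gives

$$H(i_0)-H(i_1)\le kD(I).$$

Partition $I$ into pieces from right to left. A piece with right endpoint $m$ begins at the largest $i\in[i_0,m]$ for which

$$H(i)-H(m+2)\ge\tfrac18D[i,m], \tag{5}$$

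or at $i_0$ if there is no such index. All but at most three pieces satisfy both (5) and $m+2\le i_1$. For these pieces, each decrement $H(j)-H(j+1)$ occurs in at most two of the left sides of (5). Therefore

$$\sum_{\text{pieces}}D[i,m]\le(3+16k)D(I). \tag{6}$$

Fix a piece $[i,m]$. For every $j\in(i,m]$ we have

$$0\le H(j)-H(m+2)<\tfrac18D[j,m]. \tag{7}$$

Thus $(i,m]$ is the union of the intervals

$$W=\{j\in(i,m]:\tfrac34\varrho<D[j,m]\le\varrho\},\qquad \varrho=(3/4)^sD[i,m],\quad s=0,1,\dots.$$

A nonempty $W$ has $D(W)\le\varrho$. Choose $l\le m+1$ with $f(\max W,l)=D[\max W,m]$. We claim that $l,l_1,\dots,l_k$ is a frame for $W$.

Let $j\in W$, and write $f_0=f(j,l)$ and $f_a=f(j,l_a)$. By (a), $f_0>\frac34\varrho\ge\frac34D(W)$. Also $f_a>\frac34D(I)\ge\frac34f_0$. The triangle inequality, (b), (a) and (7) give

$$
\begin{aligned}
f_0\|\mathbf e(j,l)-\mathbf e(j,l_a)\|+|f_a-f_0|
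&\ge\|f_0\mathbf e(j,l)-f_a\mathbf e(j,l_a)\|\\
&\ge f(m+2,l_a)\ge f_a-\varrho/8\ge f_a-f_0/6.
\end{aligned}
$$

Since $f_a-|f_a-f_0|=\min\{f_0,2f_a-f_0\}\ge f_0/2$, the two unit vectors are at least $1/3$ apart. The remaining frame conditions are inherited from $I$, so the claim holds.

By induction, $\Lambda(W)\le K_{k+1}\varrho$. Sum over $s$ and add $f(i,i+1)\le D[i,m]$ to obtain

$$\Lambda([i,m])\le(1+4K_{k+1})D[i,m].$$

By (6), we may take $K_k=(3+16k)(1+4K_{k+1})$. ■

## III. CONVERGENCE RESULT

In Lemma 3.1 we assume $0\le\theta_k\le1/6$, so that $\tau_k\le1/5$ and $c\le\lambda_k\le C$. Put $t_k=\sum_{i<k}\lambda_i$, and let $u:[0,\infty)\to\mathbf R^n$ be the piecewise affine curve with $u(t_k)=u_k$. For $t\in[t_k,t_{k+1})$, define

$$w(t)=w_k=r_k+\|\Delta_k\|+\|\Delta_{k+1}\|.$$

We first compare this curve with its own time shifts.

*Lemma 3.1:* Let Assumption 1 hold, let $0\le\theta_k\le1/6$, and let $y^*$ solve (1). There are constants $c_0>0$ and $M\ge1$, depending only on $L,\zeta,\rho,\sigma$, and a function $b\ge0$ with the following properties. For the measure $\mu(I)=c_0\int_Iw^2$ and all $s,t,h\ge0$,

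$$
\begin{aligned}
&\|u(t+h)-u(s+h)\|^2+b(t+h)^2+\mu[t,t+h]\\
&\qquad\le\|u(t)-u(s)\|^2+b(t)^2+M\mu[s,s+h].
\end{aligned}\tag{8}
$$

Moreover, with $R=C(\|y_0-y^*\|+\|\Delta_0\|)$,

$$b(t)^2\le M\mu[t-1,t+1]\quad(t\ge1),\qquad \operatorname{diam}u([0,\infty))\le R,\qquad \mu[0,\infty)\le R^2. \tag{9}$$

*Proof:* On $(t_k,t_{k+1})$ we have $u'=-(g_k+\nu_k)$. By (2)–(4), the vectors $g_k$, $\nu_k$, $u(t)-x_k$ and $u(t)-y_{k+1}$ have norm at most $Cw_k$ there. Put

$$\phi(t)=\langle g_k,u(t)-x_k\rangle+\langle\nu_k,u(t)-y_{k+1}\rangle,\qquad t\in[t_k,t_{k+1}).$$

Then $|\phi|\le Cw^2$, and $\phi$ is affine and nonincreasing on each such interval.

By (3) and (4), the value of $u$ at the midpoint of the interval is

$$v_k-\tfrac12\gamma_k(g_k+\nu_k)+\tfrac12\tau_{k+1}(\theta_k\Delta_k+\Delta_{k+1}).$$

Put $A_k=\gamma_k^2(\|g_k\|^2+\|\nu_k\|^2)$. Using (3) and $\langle g_k,v_k-x_k\rangle=\gamma_k\|g_k\|^2$, we obtain

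$$
\begin{aligned}
2\int_{t_k}^{t_{k+1}}\phi
&=(1+\tau_{k+1})\Big[A_k+\tau_{k+1}\big(\theta_k^2\|\Delta_k\|^2-\|\Delta_{k+1}\|^2\big)\Big]\\
&\ge A_k-\tfrac14\|\Delta_{k+1}\|^2.
\end{aligned}
$$

Equation (3) and convexity give $\|\Delta_{k+1}\|^2\le\frac16\|\Delta_k\|^2+\frac{12}5A_k$. With sums over $i\le k<m$, it follows that

$$\sum\|\Delta_{k+1}\|^2\le\|\Delta_i\|^2+3\sum A_k,\qquad 2\int_{t_i}^{t_m}\phi\ge\tfrac14\sum A_k-\tfrac14\|\Delta_i\|^2.$$

Since $r_k^2\le CA_k$, we also have $\sum w_k^2\le C(\|\Delta_i\|^2+\sum A_k)$. Hence, for a sufficiently small $c_0>0$,

$$\int_{t_i}^{t_m}(2c_0w^2-2\phi)\le C\|\Delta_i\|^2\qquad(i\le m). \tag{10}$$

Define

$$b(t)^2=\sup_{t'\ge t}\int_t^{t'}(2c_0w^2-2\phi).$$

The integral is convex in $t'$ between consecutive nodes $t_m$. It therefore suffices to take $t'=t$ or $t'=t_m$ in the supremum. By (10), $b(0)\le C\|\Delta_0\|$. For $t\in[t_k,t_{k+1})$, splitting the integral at $t_{k+1}$ gives $b(t)\le Cw_k$. As $\lambda_k\ge c$, this proves the first inequality in (9) for large $M$. The definition also gives

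$$b(t+h)^2+2\mu[t,t+h]\le b(t)^2+2\int_t^{t+h}\phi. \tag{11}$$

Now let $t\in(t_k,t_{k+1})$ and $s\in(t_l,t_{l+1})$. Monotonicity of $T$ and of the normal cone gives

$$\langle g_k-g_l,x_k-x_l\rangle\ge0,\qquad \langle\nu_k-\nu_l,y_{k+1}-y_{l+1}\rangle\ge0.$$

Subtracting these two terms from the left side below and expanding, we find

$$
\begin{aligned}
\langle g_k+\nu_k-g_l-\nu_l,\,u(t)-u(s)\rangle
&\ge\phi(t)+\phi(s)-Cw(t)w(s)\\
&\ge\phi(t)-\tfrac12c_0w(t)^2-Cw(s)^2.
\end{aligned}
$$

Thus, for any $s,t\ge0$ and almost every $h$,

$$\frac{d}{dh}\|u(t+h)-u(s+h)\|^2\le-2\phi(t+h)+c_0w(t+h)^2+Cw(s+h)^2.$$

Integrating and adding (11) proves (8) for large $M$.

Finally, $\langle g_k,x_k-y^*\rangle\ge0$ and $\langle\nu_k,y_{k+1}-y^*\rangle\ge0$. Hence $\frac d{dt}\|u-y^*\|^2\le-2\phi$ almost everywhere. By (11), the function

$$t\mapsto\|u(t)-y^*\|^2+b(t)^2+2\mu[0,t] \tag{12}$$

is nonincreasing. This proves the rest of (9). ■

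The curve $u$ may wind around a solution many times. To bound the mass of $\mu$ without paying for this winding, we select nearly closed arcs of $u$ and apply Lemma 2.3 to the arcs.

*Lemma 3.2:* Let $u:[0,\infty)\to\mathbf R^n$ be continuous, let $\mu$ be an atomless Borel measure, and let $b\ge0$. If (8) and (9) hold with $M\ge1$, then

$$\sum_{j\ge0}\mu[4^j,4^{j+1}]^{1/2}\le C(n,M)R,$$

where $C(n,M)$ depends only on $n$ and $M$.

*Proof:* Let $p$ be a positive integer, to be chosen at the end, and put $q=2p+3$. Define

$$e_j=\mu[4^j,4^{j+1}]^{1/2},\qquad W_j=[2\cdot4^j,3\cdot4^j],\qquad \delta_j=\operatorname{dist}\big(u(W_{j-q}),u(W_j)\big),$$

with $\delta_j=0$ for $j<q$. Both $e_j$ and $\delta_j$ are at most $R$. For $j\ge2q$, put

$$Q_j=\sum_{m=j-2q}^j(e_m+\delta_m),\qquad \eta_j=5p\,2^{-p/n}\sqrt M\,Q_j.$$

*Step 1: Nearly closed arcs.* For $i\ge q$, let $\delta_i$ be attained at times $\hat t_i\in W_{i-q}$ and $\hat t_i+P_i\in W_i$. Then

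$$\tfrac32\,4^i\le P_i\le3\cdot4^i.$$

Fix $j\ge2q$, let $j-q\le i<j$, and suppose that $s,s+P_i\in W_j$. Apply (8) to the times $\hat t_i,\hat t_i+P_i$ with shift $s-\hat t_i$. Since $b(\hat t_i)^2\le Me_{i-q}^2$, we get

$$\|u(s+P_i)-u(s)\|^2\le\delta_i^2+Me_{i-q}^2+M\sum_{m=i}^je_m^2\le MQ_j^2. \tag{13}$$

Divide $W_j$ into $4^p$ equal intervals, and choose one, $J_j$, with $\mu(J_j)\le4^{-p}e_j^2$. Consider the $2^p$ times

$$\min J_j+1+\sum_{i\in A}P_i,\qquad A\subset\{j-2p-1,\dots,j-p-2\}.$$

Each subset sum is at most $4^{j-p-1}$, while $J_j$ has length $4^{j-p}$. So all these times lie in $J_j$. If $i$ is the largest index at which two subsets differ, their sums differ by at least

$$\tfrac32\,4^i-\sum_{0\le m<i}3\cdot4^m\ge\tfrac12\,4^i\ge4^{j-q+1}.$$

By (13), the images of these times under $u$ lie in a ball of radius $p\sqrt M\,Q_j$. By comparing volumes, two of the images are at distance at most $4p\,2^{-p/n}\sqrt M\,Q_j$. Call the corresponding times $s_j<s_j'$. They satisfy

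$$\ell_j:=s_j'-s_j\ge4^{j-q+1},\qquad [s_j-1,\ s_j'+4^{j-q+2}]\subset J_j, \tag{14}$$

$$\|u(s_j)-u(s_j')\|+\sqrt{M\mu(J_j)}\le\eta_j. \tag{15}$$

In particular, (9) gives $b\le\eta_j$ on $[s_j,s_j']$.

*Step 2: Distance to an arc.* For $l\ge2q$, $t\ge0$ and $s\in[s_l,s_l']$, put

$$\Phi_l(t,s)=\Big(\|u(t)-u(s)\|^2+b(t)^2+M\mu[s,s_l']\Big)^{1/2}+\eta_l\frac{s-s_l}{\ell_l},$$

and let $F_l(t)=\min_s\Phi_l(t,s)$. By (8),

$$\Phi_l(t+h,s+h)\le\Phi_l(t,s)+\eta_lh/\ell_l\qquad(0\le h\le s_l'-s).$$

By (15) and the triangle inequality, $\Phi_l(t,s_l)\le\Phi_l(t,s_l')$. We may therefore advance both times together, resetting the second to $s_l$ whenever it reaches $s_l'$. This gives

$$F_l(t')\le F_l(t)+\eta_l(t'-t)/\ell_l\qquad(t'\ge t). \tag{16}$$

*Step 3: Application of Lemma 2.3.* Equip $\mathbf R^n\times\mathbf R\times\mathbf R$ with the norm $(\|x\|^2+\xi^2)^{1/2}+|\xi'|$. Let $Z_j$ be the compact set of points

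$$z_j(s)=\Big(u(s),\ \sqrt{M\mu[s,s_j']},\ \eta_j\frac{s-s_j}{\ell_j}\Big),\qquad s\in[s_j,s_j'].$$

Let $t\in[s_j,s_j']$. The point $z_j(t)$ is within $2\eta_j$ of $(u(t),0,0)$. The distance from the latter point to $Z_l$ differs from $F_l(t)$ by at most $b(t)\le\eta_j$. Hence

$$|\operatorname{dist}(z_j(t),Z_l)-F_l(t)|\le3\eta_j.$$

Fix $N\ge3q$. Let $z\in Z_j$, $z'\in Z_{j+q}$ and $j+2q\le l\le N$. The times corresponding to $z$ and $z'$ differ by at most $4^{j+q+1}$. By (14) and (16),

$$\operatorname{dist}(z',Z_l)\le\operatorname{dist}(z,Z_l)+\varepsilon_j,\qquad \varepsilon_j:=3\eta_j+3\eta_{j+q}+\sum_{m=j+2q}^N4^{j+2q-m}\eta_m.$$

Put $\Sigma=\sum_{j=2q}^N\eta_j$, so that $\sum_{j=2q}^{N-q}\varepsilon_j\le8\Sigma$.

Apply Lemma 2.3 to each residue class modulo $q$ in $[2q,N]$. The union of the sets in one class has diameter at most $R$ plus twice the sum of the $\eta_j$ in that class. Adding the $q$ estimates gives

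$$\sum_{j=2q}^{N-q}\operatorname{dist}(Z_j,Z_{j+q})\le K(qR+10\Sigma), \tag{17}$$

where $K$ depends only on $n$.

*Step 4: Absorbing the errors.* Let $t\in[s_j,s_j']$ and $s\in[s_{j+q},s_{j+q}']$. By definition, $\delta_{j+q}\le\|u(t)-u(s)\|$. Apply (8) with $h=4^{j+2}$. The interval $[t,t+h]$ contains $[4^{j+1},4^{j+2}]$, and $[s,s+h]\subset J_{j+q}$ by (14). Thus

$$e_{j+1}^2\le\|u(t)-u(s)\|^2+\eta_j^2+\eta_{j+q}^2.$$

Minimizing over $t$ and $s$ yields

$$e_{j+1}+\delta_{j+q}\le2\operatorname{dist}(Z_j,Z_{j+q})+\eta_j+\eta_{j+q}.$$

Let $S_N=\sum_{j=0}^N(e_j+\delta_j)$. Summing the last inequality over $2q\le j\le N-q$ accounts for all but at most $5q$ of the nonzero numbers $e_j,\delta_j$ in $S_N$. By (17),

$$S_N\le(5+2K)qR+(20K+2)\Sigma.$$

On the other hand, the definition of $\eta_j$ gives

$$\Sigma\le5p(2q+1)2^{-p/n}\sqrt M\,S_N.$$

Choose $p$, depending only on $n$ and $M$, so large that this implies $(20K+2)\Sigma\le S_N/2$. Then $S_N\le(10+4K)qR$ for all $N\ge3q$. ■

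*Theorem 3.3:* Let Assumption 1 hold and let $y^*$ solve (1). If $0\le\theta_k\le1/6$ for all $k$, every infinite run of Algorithm 2.1 satisfies

$$\sum_{k\ge1}\frac{\|T(v_k)\|+\|y_k-y_{k-1}\|}{\sqrt k}\le C_n\big(\|y_0-y^*\|+\|y_0-y_{-1}\|\big), \tag{18}$$

where $C_n$ depends only on $n,L,\zeta,\rho,\sigma$. If $\theta_k\le1/6$ only for all large $k$, the series still converges.

*Proof:* Since $c\le\lambda_k\le C$, the Cauchy–Schwarz inequality gives

$$\sum_{k\ge1}\frac{w_k}{\sqrt k}\le C\int_0^\infty\frac{w(t)}{\sqrt{1+t}}\,dt\le C\Big(\mu[0,1]^{1/2}+\sum_{j\ge0}\mu[4^j,4^{j+1}]^{1/2}\Big).$$

Lemmas 3.1 and 3.2 now prove (18). The directions entered the argument only through (2), so the same proof applies to a tail of the run. This gives the last assertion. ■

*Remark 3.4:* The same conclusion holds for the residuals at the feasible points, because $\|T(y_k)\|\le r_k+L\|\Delta_k\|$. The iterates also converge under the hypotheses of the theorem. Indeed, $w_k\to0$, so $b(t_k)\to0$, $u_k-y_k\to0$, and every cluster point of the bounded sequence $\{y_k\}$ solves (1). Taking such a point as $y^*$ in (12) shows that $y_k\to y^*$.

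## IV. EXAMPLES

We now show that both parts of (18) are sharp. Fix $\bar\theta<1$. The examples have small Lipschitz constants, which lets us treat all inertial sequences in $[0,\bar\theta]$ at once.

*Lemma 4.1:* There is $\Gamma=\Gamma(\zeta,\sigma,\bar\theta)$ with the following property. Let Assumption 1 hold with $L\le1/\Gamma$. Suppose that $0\le\theta_k\le\bar\theta$, $y_{-1}=y_0$ and $T(y_0)\ne0$. Then the run does not stop,

$$\lambda_k\le\Gamma,\qquad \lambda_k\|\nu_k\|\le\Gamma r_k,$$

and the points $x_k,y_k,y_{k+1},u_k,u_{k+1}$ lie within $\Gamma r_k$ of $v_k$.

*Proof:* Put $\epsilon=(1-\bar\theta)/2$ and $\Gamma_0=2\zeta/\epsilon$, and require $\Gamma\ge3\Gamma_0/\epsilon$. We show by induction that $r_k>0$ and $\|\Delta_k\|\le\Gamma_0r_k$. Both hold for $k=0$.

Suppose they hold for $k$. Since $y_k\in\mathbf E$ and $\|\gamma_kg_k\|\le\|v_k-x_k\|\le2\zeta r_k$, nonexpansiveness of $P_{\mathbf E}$ gives

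$$\|\Delta_{k+1}\|\le\bar\theta\|\Delta_k\|+2\zeta r_k\le(1-\epsilon)\Gamma_0r_k.$$

The vector $v_{k+1}-v_k=(1+\theta_{k+1})\Delta_{k+1}-\theta_k\Delta_k$ therefore has norm at most $3\Gamma_0r_k$. Hence $r_{k+1}\ge(1-\epsilon)r_k$, which completes the induction.

The stated bounds follow, for sufficiently large $\Gamma$, from these estimates, (3), (4), $\gamma_k\le1/\sigma$ and $\tau_k\le\bar\theta/(1-\bar\theta)$. ■

Both examples are planar. For $n>2$, use $\mathbf E\times\mathbf R^{n-2}$ and let the remaining components of $T$ be zero.

The first example uses a convex set tangent to a line, a familiar source of slow alternating projections [16].

*Problem 1 (A prescribed residual rate):* Let $\{a_k\}_{k\ge1}$ be positive and nonincreasing, with $\sum a_k/\sqrt k<\infty$. Put $\kappa=1/(8\Gamma)$, $\bar a_k=4a_k/\kappa$ and

$$\Psi(\eta)=\sum_{k\ge1}\frac{\min\{\eta,\bar a_k\}}{\sqrt k}\qquad(\eta\ge0).$$

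Define

$$T(\xi,\eta)=(0,\kappa\eta),\qquad \mathbf E=\{(\xi,\eta):\eta\ge0,\ \xi\le\eta+\Psi(\eta)\},$$

and start from $y_{-1}=y_0=(\Psi(\bar a_1),\bar a_1)$.

The series converges uniformly. So $\Psi$ is continuous, concave and nondecreasing, with $\Psi(0)=0$. Assumption 1 therefore holds, and the origin is a solution.

*Theorem 4.2:* Let $n\ge2$, and let $\{\theta_k\}\subset[0,1)$ satisfy $\theta_k\le1/6$ for all large $k$. For a positive nonincreasing sequence $\{a_k\}$, the following are equivalent.

(i) On some problem in $\mathbf R^n$ satisfying Assumption 1, an infinite run of Algorithm 2.1 has $\|T(v_k)\|\ge a_k$ for all $k\ge1$.

(ii) $\sum_{k\ge1}a_k/\sqrt k<\infty$.

Moreover, under (ii) and for any $\bar\theta<1$, Problem 1 gives the lower bound in (i) for every inertial sequence in $[0,\bar\theta]$.

*Proof:* Theorem 3.3 shows that (i) implies (ii). It remains to prove the last assertion, which gives the converse because $\sup\theta_k<1$.

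Write $y_k=(\xi_k,\eta_k)$. Let $\hat\eta_k$ be the second coordinate of $v_k$, and let $U_k$ be the first coordinate of $u_k$. We have $\Gamma r_k=|\hat\eta_k|/8$. Since $\eta_k\ge0$, Lemma 4.1 shows that $\hat\eta_k>0$ and that $\eta_k,\eta_{k+1}\in[\frac78\hat\eta_k,\frac98\hat\eta_k]$. Consequently,

$$|U_k-\xi_k|\le\eta_k,\qquad \lambda_k\|\nu_k\|\le\eta_{k+1}/7,\qquad r_k\ge\tfrac89\kappa\eta_k. \tag{19}$$

Fix $N\ge1$ and put $a=\bar a_N$. All slopes of $\Psi$ on $(0,a)$ are at least $\sum_{k\le N}k^{-1/2}\ge\sqrt N$. The first coordinate of $g_k$ is zero, so by (4) only $\nu_k$ can change $U_k$. If $\nu_k\ne0$, then $y_{k+1}$ is a boundary point of $\mathbf E$ with $\eta_{k+1}>0$, and hence $\xi_{k+1}=\eta_{k+1}+\Psi(\eta_{k+1})$. There are three cases.

- If $\nu_k=0$, then $U_{k+1}=U_k$.
- If $\nu_k\ne0$ and $\eta_{k+1}\ge a$, then (19) gives $U_{k+1}\ge\Psi(\eta_{k+1})\ge\Psi(a)$.
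- If $\nu_k\ne0$ and $\eta_{k+1}<a$, then $\nu_k$ is a positive multiple of $(1,-m)$ for some $m\ge\sqrt N$. By (19), $U_{k+1}\ge U_k-a/(7\sqrt N)$.

Since $U_0\ge\Psi(a)$ and $y_N\in\mathbf E$, it follows that

$$\Psi(a)-a\sqrt N/7\le U_N\le\Psi(\eta_N)+2\eta_N.$$

If $\eta_N<a$, this gives

$$\sqrt N(a-\eta_N)\le\Psi(a)-\Psi(\eta_N)\le a\sqrt N/7+2\eta_N.$$

Thus $\eta_N\ge2a/7$ in all cases. By (19), $r_N\ge\frac{16}{63}\kappa a\ge a_N$. ■

The second example joins slow rotations, like those in [6], [7], on nested annuli. A small radial term preserves monotonicity where the speed of rotation changes.

*Problem 2 (Nested rotations):* Let $J$ be the rotation of $\mathbf R^2$ through $\pi/2$. Choose a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,3]$ and $\chi=1$ on $[4,\infty)$. Put $\psi(r)=0$ for $r\le2$ and $\psi(r)=B_0e^{-1/(r-2)}$ for $r>2$. Since $\psi\psi'>0$ on $[3,4]$, we can take $B_0$ so large that $4\psi\psi'\ge r^3(\chi')^2$ everywhere. Define

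$$G(y)=\chi(\|y\|)Jy+\psi(\|y\|)\frac{y}{\|y\|},\qquad G(0)=0.$$

This map is smooth and has bounded derivative. In the polar frame, the symmetric part of its Jacobian is

$$\begin{pmatrix}\psi'&r\chi'/2\\ r\chi'/2&\psi/r\end{pmatrix},$$

which is positive semidefinite. Thus $G$ is monotone. Let $B\ge B_0$ be a Lipschitz constant for $G$, and put $\kappa=1/(25\Gamma B)$.

Given integers $N_1\ge64$ and $N_{j+1}\ge4N_j$, set

$$\omega_j=N_j^{-1/2},\qquad \varrho_1=1,\qquad \varrho_{j+1}=\omega_j\varrho_j.$$

Define

$$T(y)=\kappa\sum_{j\ge1}\omega_j\varrho_{j+1}G(y/\varrho_{j+1}),\qquad \mathbf E=\mathbf R^2,$$

and start from $y_{-1}=y_0=(1,0)$.

Since $\sum\omega_j\le1/4$, the series of derivatives converges uniformly. Hence $T$ is continuously differentiable, monotone and $\kappa B$-Lipschitz. Its only zero is the origin, because $\langle T(y),y\rangle>0$ for $y\ne0$.

*Theorem 4.3:* Let $n\ge2$, and let $\{\theta_k\}\subset(0,1)$ be nonincreasing. The following are equivalent.

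(i) Assumption 2 holds for every run of Algorithm 2.1 on every problem in $\mathbf R^n$ satisfying Assumption 1.

(ii) $\sup_k\sqrt k\,\theta_k<\infty$.

If (ii) fails, Assumption 2 fails on an unconstrained problem with a continuously differentiable operator.

*Proof:* Under (ii), we have $\theta_k\le1/6$ for all large $k$, and Theorem 3.3 gives (i).

Suppose that (ii) fails, and take $\bar\theta=\theta_0$. In Problem 2, the radius $\varrho_j$ depends only on $N_1,\dots,N_{j-1}$. We can therefore choose the integers $N_j$ successively so that

$$\theta_{N_j}\sqrt{N_j}\,\varrho_j\ge j. \tag{20}$$

Fix $j$. If $\|y\|\le2\varrho_j$, the terms of $T(y)$ with index below $j$ vanish. Since $\sum_{i\ge j}\omega_i\le2\omega_j$, we obtain

$$\|T(y)\|\le4\kappa B\omega_j\varrho_j,\qquad \langle T(y),y\rangle\le4\kappa B\omega_j^2\varrho_j^2\qquad(\|y\|\le2\varrho_j). \tag{21}$$

If $\|y\|\ge\varrho_j/2$, then $\|y\|\ge4\varrho_{j+1}$. Every term of $T(y)$ has a nonnegative component along $Jy$, and the $j$th term alone gives

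$$\|T(y)\|\ge\kappa\omega_j\varrho_j/2\qquad(\|y\|\ge\varrho_j/2). \tag{22}$$

By Lemma 4.1, the points $x_k,u_k,u_{k+1}$ lie within $\Gamma r_k\le\|v_k\|/25$ of $v_k$. Thus, if $\|u_{k+1}\|<\varrho_j$, then (21) applies at both $v_k$ and $x_k$. In that case (4), with $\nu_k=0$, gives

$$
\begin{aligned}
\|u_k\|^2-\|u_{k+1}\|^2
&\le2\lambda_k\langle g_k,u_k\rangle
\le2\Gamma\big(\langle g_k,x_k\rangle+2\Gamma r_k\|g_k\|\big)\\
&\le\Big(\frac8{25}+\frac{64}{625}\Big)\omega_j^2\varrho_j^2\le\frac{\varrho_j^2}{2N_j}.
\end{aligned}
$$

Hence $\min\{\|u_k\|^2,\varrho_j^2\}$ starts at $\varrho_j^2$ and decreases by at most $\varrho_j^2/(2N_j)$ per iteration. For $k\le N_j$ we obtain $\|u_k\|\ge\varrho_j/\sqrt2$, and so $\|v_k\|\ge\varrho_j/2$. By (22),

$$r_k\ge\frac{\kappa\varrho_j}{2\sqrt{N_j}}\qquad(0\le k\le N_j).$$

Equations (2) and (3) give $\|\Delta_k\|+\|\Delta_{k+1}\|\ge\gamma_k\|g_k\|\ge cr_k$. Since $\{\theta_k\}$ is nonincreasing, (20) yields

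$$\sum_{k=1}^{N_j}\theta_k\|\Delta_k\|\ge\frac c2\,\theta_{N_j}\sum_{k=0}^{N_j-1}r_k\ge\frac{c\kappa}4\,j.$$

Letting $j\to\infty$ shows that Assumption 2 fails. ■

*Remark 4.4:* Failure of Assumption 2 does not imply divergence. For $\theta_k=(k+2)^{-p}$ with $0<p<1/2$, the run just constructed converges by Remark 3.4. It has infinite length, however, and the convergence theorem of [1] does not apply to it.

## V. CONCLUSION

For solvable Lipschitz monotone equations with convex constraints in $\mathbf R^n$, $n\ge2$, and inertia eventually at most $1/6$, the condition $\sum a_k/\sqrt k<\infty$ describes exactly the positive nonincreasing lower bounds that the residuals of IDFPI can obey. Among nonincreasing inertial sequences in $(0,1)$ chosen in advance, the summability hypothesis of [1] holds on every problem exactly when $\theta_k=O(k^{-1/2})$. The constant in Theorem 3.3 is independent of the constraint set, but our proof makes it grow very rapidly with $n$. We have not determined its optimal dependence on the dimension, and we do not claim that the threshold $1/6$ is optimal.

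## REFERENCES

[1] A. B. Abubakar, P. Kumam, and A. H. Ibrahim, "Inertial derivative-free projection method for nonlinear monotone operator equations with convex constraints," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3091906.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999, pp. 355–369.

[3] M. Sun and J. Liu, "Three derivative-free projection methods for nonlinear equations with convex constraints," *J. Appl. Math. Comput.*, vol. 47, pp. 265–276, 2015.

[4] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Anal.*, vol. 9, pp. 3–11, 2001.

[5] M. Kimiaei, A. H. Ibrahim, and S. Ghaderi, "A subspace inertial method for derivative-free nonlinear monotone equations," *Optimization*, accepted version, 2023.

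[6] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," 2014, arXiv:1406.4834.

[7] G. Gu and J. Yang, "Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems," 2019, arXiv:1904.05495.

[8] J. W. Siegel and S. Wojtowytsch, "A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces," 2023, arXiv:2310.17610.

[9] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, pp. 211–227, 1991.

[10] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, pp. 1211–1239, 2015.

[11] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," *J. London Math. Soc.*, vol. 96, pp. 455–481, 2017.

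[12] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," *J. Convex Anal.*, vol. 29, 2022.

[13] H. Attouch and A. Cabot, "Convergence rates of inertial forward-backward algorithms," *SIAM J. Optim.*, vol. 28, pp. 849–874, 2018.

[14] V. Zolotov, "Sets with small angles in self-contracted curves," arXiv preprint, 2018.

[15] N. Lebedeva, S. Ohta, and V. Zolotov, "Self-contracted curves in spaces with weak lower curvature bound," *Int. Math. Res. Not.*, 2021.

[16] H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, "Proximal point algorithm, Douglas-Rachford algorithm and alternating projections: A case study," 2015, arXiv:1501.06603.
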